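\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\mathbf e}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mk}{\mathcal{MK}}
\newcommand{\W}{\mathcal W}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A short proof of the Wishart--Kummer characterization]{A short proof of the independence characterization of Wishart and Kummer random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ and $Y$ be independent random real symmetric positive definite matrices with positive continuous densities. With $\e$ the identity matrix, put $U=(\e+X)^{-1/2}Y(\e+X)^{-1/2}$ and $V=(\e+U)^{1/2}X(\e+U)^{1/2}$. Ko{\l}odziejek and Piliszek proved that if $U$ and $V$ are independent, then $X$ is matrix-Kummer and $Y$ is Wishart. We give a short self-contained proof under the same assumptions. A telescoping identity shows how the continuous solutions of the underlying functional equation behave when the argument is doubled, and one lemma of linear algebra then reduces the problem to the classical Cauchy equation. Neither the univariate characterization nor any earlier result on functional equations in matrix cones is used.
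\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

A transformation of two independent random variables seldom produces two independent ones, and when it does, the laws involved are often determined. The classical instances are the theorems of Bernstein \cite{Be41} on the normal law and of Lukacs \cite{Lu55} on the Gamma law. For random matrices, results of this kind were obtained in \cite{OR62}, \cite{LW00} and \cite{BW02}, among others.

Hamza and Vallois \cite{HV16} found that the map
$$(x,y)\mapsto\Big(\frac{y}{1+x},\ x\Big(1+\frac{y}{1+x}\Big)\Big)$$
preserves the independence of a Kummer and a Gamma variable with matching parameters. This is known as the HV property. Piliszek and Weso{\l}owski proved the converse, first for positive densities with locally integrable logarithms \cite{PW16} and then for all non-degenerate positive variables \cite{PW18}. A wider family of maps on $(0,\infty)^2$ is treated in \cite{KW25} and, for positive continuous densities, by web geometry in \cite{Gy26}.

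The matrix version is due to Ko{\l}odziejek and Piliszek \cite[Theorem 5.1]{KP20}. Below, $\Omega_+$ is the cone of real symmetric positive definite $r\times r$ matrices, $r\ge1$, and $\e$ is the identity matrix. The laws $\mk$ and $\W$ are recalled in Section \ref{sec2}.

\begin{theorem}[Ko{\l}odziejek and Piliszek]\label{main}
Let $X$ and $Y$ be independent random elements of $\Omega_+$ whose densities are positive and continuous on $\Omega_+$. If
\begin{equation}\label{UV}
U=(\e+X)^{-1/2}\,Y\,(\e+X)^{-1/2}\quad\text{and}\quad V=(\e+U)^{1/2}\,X\,(\e+U)^{1/2}
\end{equation}
are independent, then $X\sim\mk(a,b,\lambda\e)$ and $Y\sim\W(a+b,\lambda\e)$ for some $a>\frac{r-1}2$, $b>\frac{r-1}2-a$ and $\lambda>0$.
\end{theorem}

The only earlier proof we know of is the original one. Its core is the solution of a functional equation with four unknown functions, which rests on five auxiliary results (numbered as in the arXiv version of \cite{KP20}):
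\begin{itemize}
\item the solution of the univariate equation, taken from \cite{PW16} (Lemma 4.5);
\item the solution of the logarithmic Pexider equation on $\Omega_+$, see \cite{Ko15,Ko17}, transferred to $\e+\Omega_+$ by a case analysis (Proposition 4.2);
\item the asymptotics of the solution of a quadratic matrix equation (Lemma 4.4);
\item the solution of the additive Cauchy equation on $\Omega_+$ (Lemma 4.1);
\item a commutator computation showing that the scale is scalar (Lemma 4.3).
\end{itemize}

The proof given here replaces these five results by a three-term telescoping identity and one elementary lemma. Apart from standard linear algebra and integration, it uses only the fact that a continuous additive function on $\R^r$ or $(0,\infty)^r$ is linear.

Section \ref{sec2} fixes the notation, and Section \ref{sec3} expresses \eqref{UV} in terms of densities. The functional equation is solved in Section \ref{sec4}, where we also say which ideas are borrowed. Theorem \ref{main} is deduced in Section \ref{sec5}, and Section \ref{sec6} comments on the assumptions.

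\section{The Wishart and matrix-Kummer distributions}\label{sec2}

For $x,y\in\Omega_+$ write
$$x\circ y=x^{1/2}yx^{1/2}\in\Omega_+ .$$
This operation is continuous, and $x\circ y=xy$ when $x$ and $y$ commute. For $s,t>0$,
\begin{equation}\label{rules}
(sx)\circ(ty)=st\,(x\circ y),\qquad \det(x\circ y)=\det x\,\det y,\qquad \tr(x\circ y)=\tr(xy).
\end{equation}
If $x$ has eigenvalues $x_1,\dots,x_r$, then the linear map $y\mapsto x^{1/2}yx^{1/2}$ on symmetric matrices has eigenvalues $\sqrt{x_ix_j}$, $i\le j$, and hence determinant $(\det x)^{(r+1)/2}$. So $y\mapsto x\circ y$ is a bijection of $\Omega_+$, with inverse $y\mapsto x^{-1}\circ y$, which preserves the measure
$$\mu(dy)=(\det y)^{-(r+1)/2}\,dy .$$
From now on densities are taken with respect to $\mu$ or $\mu\otimes\mu$. This affects neither their positivity nor their continuity.

We need the two distributions only with a scalar scale parameter. Let $\lambda>0$, $a,p>\frac{r-1}2$ and $b\in\R$. The Wishart law $\W(p,\lambda\e)$ and the matrix-Kummer law $\mk(a,b,\lambda\e)$ have densities proportional to
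$$(\det y)^p\,e^{-\lambda\tr y}\qquad\text{and}\qquad(\det x)^a\det(\e+x)^{-(a+b)}\,e^{-\lambda\tr x},$$
respectively. For real $p$ and $\lambda$ it is classical that
\begin{equation}\label{gamma}
\int_{\Omega_+}(\det y)^p\,e^{-\lambda\tr y}\,\mu(dy)<\infty\quad\Longleftrightarrow\quad\lambda>0\ \text{ and }\ p>\tfrac{r-1}2 .
\end{equation}
Indeed, the substitution $y=s^\top s$, with $s$ upper triangular and $s_{ii}>0$, has Jacobian $2^r\prod_i s_{ii}^{r+1-i}$ \cite[Theorem 2.1.9]{Mu82}. It turns the integral into
$$2^r\Big(\int_\R e^{-\lambda t^2}dt\Big)^{r(r-1)/2}\ \prod_{i=1}^r\int_0^\infty t^{2p-i}e^{-\lambda t^2}dt .$$

\section{HV property in terms of densities}\label{sec3}

In terms of the pair $(X,U)$, definition \eqref{UV} takes the symmetric form
$$Y=(\e+X)\circ U,\qquad V=(\e+U)\circ X .$$

\begin{proposition}\label{dens}
Let $X$ and $Y$ be independent, with positive continuous densities $\varphi_X$ and $\varphi_Y$ on $\Omega_+$. Then $(U,V)$ has a positive continuous density $\psi$ on $\Omega_+^2$, and
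\begin{equation}\label{psi}
\varphi_X(x)\,\varphi_Y\big((\e+x)\circ u\big)=\psi\big(u,(\e+u)\circ x\big),\qquad x,u\in\Omega_+ .
\end{equation}
\end{proposition}

\begin{proof}
The maps $(x,u)\mapsto(x,(\e+x)\circ u)$ and $(x,u)\mapsto(u,(\e+u)\circ x)$ are homeomorphisms of $\Omega_+^2$, and they preserve $\mu\otimes\mu$ by Fubini's theorem. The first sends $(X,U)$ to $(X,Y)$, so the left side of \eqref{psi} is a density of $(X,U)$. The second sends $(X,U)$ to $(U,V)$, which gives the claim.
\end{proof}

\begin{remark}
If $X\sim\mk(a,b,\lambda\e)$ and $Y\sim\W(a+b,\lambda\e)$, then by \eqref{rules} the left side of \eqref{psi} is proportional to $(\det x)^a(\det u)^{a+b}e^{-\lambda\tr(x+u+xu)}$. With $v=(\e+u)\circ x$ this equals
$$(\det u)^{a+b}\det(\e+u)^{-a}e^{-\lambda\tr u}\cdot(\det v)^ae^{-\lambda\tr v}.$$
So $U\sim\mk(a+b,-b,\lambda\e)$ and $V\sim\W(a,\lambda\e)$ are independent. This is the matrix HV property \cite[Theorem 3.2]{KP20}.
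\end{remark}

\section{Functional equations}\label{sec4}

When $\psi$ is a product, taking logarithms in \eqref{psi} leads to
\begin{equation}\label{E}
A(x)+B\big((\e+x)\circ u\big)=C(u)+D\big((\e+u)\circ x\big),\qquad x,u\in\Omega_+ .
\end{equation}
Up to a change of variables, this is the equation solved in \cite[Proposition 4.6]{KP20}. Our solution owes the following to earlier work.
\begin{itemize}
\item The use of the symmetry of \eqref{E}, and of limits in which $x$ tends to $0$ while $u$ stays fixed or grows at the reciprocal rate, comes from \cite{KP20}.
\item Splitting the unknown functions into homogeneous and logarithmically homogeneous parts is a known device for other equations on cones, see \cite{Ko17,LPW26}. There the splitting is read off from a univariate theorem applied along rays. Here it comes from telescoping.
\item The equation $h(x\circ y)=h(x)+h(y)$, which Lemma \ref{iso}(ii) solves for continuous $h$, was solved for differentiable $h$ in \cite{BW03}, for continuous $h$ and $r\ge3$ in \cite{Mo06}, and in general in \cite{Ko15}. The idea of comparing $x\circ y$ with $y\circ x$ is not new either, see \cite{Ko15} and \cite[Lemma 4.3]{KP20}. The factorization into two positive definite matrices used below is classical, cf.\ \cite{Wi63,Ba68}.
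\end{itemize}
No result of these papers is assumed.

\begin{lemma}\label{iso}
Let $h:\Omega_+\to\R$ be continuous, with $h(x\circ y)=h(y\circ x)$ for all $x,y\in\Omega_+$. Then $h(z)$ is a symmetric function of the eigenvalues of $z$. Moreover:
\begin{itemize}
\item[(i)] if $h(x+y)=h(x)+h(y)$ for all diagonal $x,y\in\Omega_+$, then $h$ is a multiple of $\tr$;
\item[(ii)] if $h(xy)=h(x)+h(y)$ for all diagonal $x,y\in\Omega_+$, then $h$ is a multiple of $\log\det$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z\in\Omega_+$ have distinct eigenvalues. The characteristic polynomial of $z^{1/2}$ changes sign $r$ times on $(0,\infty)$. For $k\in SO(r)$ close to $\e$, so does that of $m=kz^{1/2}$. Thus $m$ has $r$ distinct positive eigenvalues, and $m=qdq^{-1}$ with $q$ real and $d\in\Omega_+$ diagonal. Then $m=xy$, where $x=qdq^\top$ and $y=(qq^\top)^{-1}$ lie in $\Omega_+$, and so
$$h(kzk^\top)=h(mm^\top)=h(x^2\circ y^2)=h(y^2\circ x^2)=h(m^\top m)=h(z).$$
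The same applies with any $k_0zk_0^\top$, $k_0\in SO(r)$, in place of $z$. Hence $k\mapsto h(kzk^\top)$ is locally constant on the connected group $SO(r)$, and therefore constant. By continuity this holds for every $z\in\Omega_+$. Since $z$ can be diagonalized by an element of $SO(r)$ with its eigenvalues in any prescribed order, the first assertion follows.

In case (i), $h$ is a continuous, additive and symmetric function of the vector of eigenvalues. It is therefore a linear form with equal coefficients. In case (ii) the same is true for the vector of logarithms of the eigenvalues.
\end{proof}

\begin{proposition}\label{sol}
Continuous functions $A,B,C,D:\Omega_+\to\R$ satisfy \eqref{E} if and only if
\begin{equation}\label{form}
\begin{aligned}
A(x)&=a\log\det x-p\log\det(\e+x)-\lambda\tr x+c_1,\\
B(x)&=p\log\det x-\lambda\tr x+c_2,\\
C(x)&=p\log\det x-a\log\det(\e+x)-\lambda\tr x+c_3,\\
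D(x)&=a\log\det x-\lambda\tr x+c_4
\end{aligned}
\end{equation}
for some real $a,p,\lambda,c_1,\dots,c_4$ with $c_1+c_2=c_3+c_4$.
\end{proposition}

\begin{proof}
By \eqref{rules}, for the functions \eqref{form} the two sides of \eqref{E} equal
$$a\log\det x+p\log\det u-\lambda\tr(x+u+xu)$$
plus $c_1+c_2$ and $c_3+c_4$, respectively. So it remains to show that every continuous solution has the form \eqref{form}. Note that \eqref{E} is symmetric under the exchange $(x,A,B)\leftrightarrow(u,C,D)$.

\medskip\noindent\textbf{Step 1. Doubling.}
Put $\Delta(w)=D(2w)-D(w)$. Let $n,j$ be positive integers and $w\in\Omega_+$. Take $x=\frac jn\e$ and $u=nw$, and subtract \eqref{E} at $(x,u)$ from \eqref{E} at $(2x,u)$:
$$\Delta\big(jw+\tfrac jn\e\big)=B\big((n+2j)w\big)-B\big((n+j)w\big)+A\big(\tfrac{2j}n\e\big)-A\big(\tfrac jn\e\big).$$
Apply this to the pairs $(n,2)$, $(n+1,1)$ and $(n+2,1)$. The $B$-terms are the increments of $s\mapsto B(sw)$ over $[n+2,n+4]$, $[n+2,n+3]$ and $[n+3,n+4]$, and the first is the sum of the other two. Hence
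$$\Delta\big(2w+\tfrac2n\e\big)-\Delta\big(w+\tfrac1{n+1}\e\big)-\Delta\big(w+\tfrac1{n+2}\e\big)$$
does not depend on $w$. Its limit as $n\to\infty$, which is $\Delta(2w)-2\Delta(w)$, is therefore a constant, say $-\alpha$. The continuous functions $f=\Delta-\alpha$ and $F=D-f$ then satisfy
\begin{equation}\label{splitD}
D=f+F,\qquad f(2w)=2f(w),\qquad F(2w)=F(w)+\alpha .
\end{equation}
By symmetry, there are continuous functions $g,G$ and a constant $\beta$ with
\begin{equation}\label{splitB}
B=g+G,\qquad g(2w)=2g(w),\qquad G(2w)=G(w)+\beta .
\end{equation}

In the rest of the proof $t$ runs through the numbers $2^n$, $n\in\Z$. For arbitrary $x,u\in\Omega_+$, subtract \eqref{E} at $(tx,\e)$ from \eqref{E} at $(tx,u)$ and use \eqref{splitD}:
\begin{equation}\label{key}
\begin{aligned}
B\big((\e+tx)\circ u\big)-B(\e+tx)={}&t\,\big[f\big((\e+u)\circ x\big)-2f(x)\big]\\
&+F\big((\e+u)\circ x\big)-F(x)-\alpha+C(u)-C(\e).
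\end{aligned}
\end{equation}
We find $F$ by letting $t\to0$ in this identity, and $f$ by letting $t\to\infty$.

\medskip\noindent\textbf{Step 2. The determinant.}
As $t\to0$, the left side of \eqref{key} tends to $B(u)-B(\e)$. Hence, for $z\in\e+\Omega_+$, the difference $F(z\circ x)-F(x)$ does not depend on $x$. This extends to all $z\in\Omega_+$, because $2^nz\in\e+\Omega_+$ for large $n$ and doubling $z$ only adds $\alpha$ to the difference. Comparing with $x=\e$, we see that $h=F-F(\e)$ satisfies
$$h(z\circ x)=h(z)+h(x),\qquad x,z\in\Omega_+ .$$
The right side is symmetric in $x$ and $z$, so Lemma \ref{iso}(ii) gives $F=a\log\det+F(\e)$ for some $a\in\R$. By symmetry, $G=p\log\det+G(\e)$ for some $p\in\R$.

\medskip\noindent\textbf{Step 3. The trace.}
Put $x_t=x+\e/t$. By \eqref{splitB}, the left side of \eqref{key} equals
$$t\,\big[g(x_t\circ u)-g(x_t)\big]+G(x_t\circ u)-G(x_t).$$
Dividing \eqref{key} by $t$ and letting $t\to\infty$, we get
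\begin{equation}\label{lin}
g(x\circ u)-g(x)=f\big((\e+u)\circ x\big)-2f(x).
\end{equation}
Now replace $u$ by $tu$ in \eqref{lin}, divide by $t$ and let $t\to\infty$. This gives $g(x\circ u)=f(u\circ x)$. Taking $x=\e$ shows that $g=f$, and so $f(x\circ u)=f(u\circ x)$ for all $x,u\in\Omega_+$. For diagonal $x,y\in\Omega_+$ and $u=x^{-1}y$, equation \eqref{lin} reads $f(x+y)=f(x)+f(y)$. By Lemma \ref{iso}(i), $f=g=-\lambda\tr$ for some $\lambda\in\R$.

Thus $B=g+G$ and $D=f+F$ are as in \eqref{form}. So are $A$ and $C$, since \eqref{E} at $(x,\e)$ and at $(\e,u)$ gives
\[
A(x)=D(2x)-B(\e+x)+C(\e),\qquad C(u)=B(2u)-D(\e+u)+A(\e).\qedhere
\]
\end{proof}

\begin{remark}
In \cite[Proposition 4.6]{KP20} the coefficient of the trace is stated to be positive. The solutions of \eqref{E} form a vector space, so the equation alone cannot fix this sign. In Theorem \ref{main} it is fixed by integrability.
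\end{remark}

\section{Characterization of the matrix-Kummer and Wishart laws}\label{sec5}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\psi$ be as in Proposition \ref{dens}. Since $U$ and $V$ are independent, the identity $\psi(u,v)\psi(u',v')=\psi(u,v')\psi(u',v)$ holds almost everywhere on $\Omega_+^4$, and by continuity everywhere. In particular $\psi(u,v)=\psi(u,\e)\psi(\e,v)/\psi(\e,\e)$. By \eqref{psi}, the continuous functions
$$A=\log\varphi_X,\qquad B=\log\varphi_Y,\qquad C=\log\psi(\cdot,\e),\qquad D=\log\frac{\psi(\e,\cdot)}{\psi(\e,\e)}$$
satisfy \eqref{E}. Proposition \ref{sol} yields real $a,p,\lambda$ such that
$$\varphi_X(x)\propto(\det x)^a\det(\e+x)^{-p}e^{-\lambda\tr x},\qquad\varphi_Y(y)\propto(\det y)^pe^{-\lambda\tr y}.$$
As $\varphi_Y$ is integrable, \eqref{gamma} gives $\lambda>0$ and $p>\frac{r-1}2$. Since $\det(\e+x)\le e^{\tr x}$ and $p>0$, the integrable function $\varphi_X$ dominates a positive multiple of $(\det x)^ae^{-(\lambda+p)\tr x}$. So \eqref{gamma} also gives $a>\frac{r-1}2$. The theorem follows with $b=p-a$.
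\end{proof}

\section{Concluding remarks}\label{sec6}

The argument is the same for every $r$. For $r=1$, Lemma \ref{iso} is just the Cauchy equation, so the univariate characterization for positive continuous densities comes out as a special case. For $r\ge2$ the same lemma explains both why the scale parameter must be scalar and why the determinant appears.

We have not weakened the hypotheses of \cite{KP20}: positivity is needed to take logarithms, and continuity to pass to the limits. For $r\ge2$, unlike in \cite{PW18}, it is not enough to assume that $X$ and $Y$ are non-constant. If $\xi$ and $\eta$ are scalar variables with the HV property, then $X=\xi\e$ and $Y=\eta\e$ give independent $U$ and $V$, although they have no densities. Nor have we treated the other matrix version of the HV map, proposed by Vallois and described in \cite[Section 6]{KP20}.

\end{document}
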